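# The Price of Not Tuning the Forward Search Tree in Integrated Task and Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based task and motion planners often grow a forward search tree over orbits, with a roadmap in each node. Prior work gives conditions for asymptotic optimality that many orders of expansion satisfy. This paper determines what it costs not to know the right order. Work is counted in samples, nodes do not share roadmaps, and solutions have at most a fixed number $M$ of transitions. Let $T$ be the work of the best fixed allocation of samples, tuned to the problem and to a target cost, that succeeds with probability $1/2$. One non-adaptive order reaches every target with expected work $O\big(T\log T\,(\log T/\log\log T)^{M-1}\big)$. This is optimal in the worst case, on polygonal problems, even among orders that adapt to all roadmap costs, read to finite precision, without seeing coordinates. If any solution suffices, or one within a fixed factor $1+\epsilon$ of a given target, adaptive orders need only $\Theta(T\log T)$ work, while non-adaptive orders gain nothing in the worst case.

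## 1 Motivation

A planner for integrated task and motion planning (TAMP) divides its effort between sampling transitions, such as grasps and placements, and finding the motions between them. If usable grasps are rare, it should try many grasps and build a small roadmap for each. If the object must pass through a narrow opening, it should try few grasps and build large roadmaps. This choice recurs after every transition, and the planner does not know which steps are of which kind.

Shome, Nakhimovich and Bekris [1] describe a general planner, `ALGO`, that grows a forward search tree over orbits. They present earlier planners [2–4] as variants with different orders of exploration, and give common conditions for asymptotic optimality (AO). This raises a question: *is there one order that is nearly the best for every problem, and how much must it lose?*

Let $T$ be the work of the best fixed allocation for a given problem and target cost $c$. Fix a bound $M$ on the number of transitions, and write

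$$\ell=\frac{\log T}{\log\log T},\qquad \Lambda_M(T)=\ell^{\,M-1}\log T .$$

The table gives the worst-case factor over $T$ that an untuned rule must pay, up to constants depending on $M$. Blind rules ignore the results of their sampling. Adaptive rules may read roadmap costs to finite precision, but not coordinates. Section 2 states the model.

| Required solution | Blind rules | Adaptive rules |
|---|---|---|
| any | $\Lambda_M(T)$ | $\log T$ |
| cost at most $(1+\epsilon)c$, with $c$ given and $\epsilon$ fixed | $\Lambda_M(T)$ | $\log T$ (constants depend on $\epsilon$) |
| cost at most $c$ | $\Lambda_M(T)$ | $\Lambda_M(T)$ |

For $M\ge2$, optimal planning is therefore strictly harder to schedule than feasible or near-optimal planning. The dependence on accuracy is also bounded. For $0<\epsilon\le1$, and costs read with precision $O(\epsilon c)$, the adaptive factor lies between

$$\min\{\epsilon^{-1},\ell^{M-1}\}\log T\qquad\text{and}\qquad\min\{\epsilon^{-1},\ell\}^{M-1}\log T .$$

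These bounds match for every $\epsilon$ when $M\le2$.

## 2 Integrated Task and Motion Planning under a Sampling Budget

**Orbits and transitions:** Following [1], an orbit is a maximal connected set of configurations in one mode, and a transition joins orbits of different modes. A *state* $x$ is a configuration together with the orbit entered there.

**Forward search tree:** The root has the start state. The children of a node $v$ have states drawn independently from a transition sampler $Q(x_v,\cdot)$. An orbit without transitions returns an unreachable dummy state. Nodes have depth at most $M\ge1$.

**Roadmaps:** Each node has a stream $\omega_v$ of samples from its orbit. Let $C(x,x',\omega,m)\in[0,\infty]$ be the cost of the best path from $x$ to a transition $x'$ in the roadmap on the first $m$ samples. Define $C(x,G,\omega,m)$ likewise for the goal region $G$. A solution follows a branch from the root and then goes to $G$. Its cost is the sum of its segment costs and must be finite.

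**Assumption 1 (Separate, Growing Roadmaps).** *Given $x_v$, the stream of $v$ and the subtrees of its children are independent, and the law of the stream depends only on $x_v$. A segment cost depends only on its displayed arguments and is nonincreasing in $m$.*

This holds for any connection radius if each node keeps its own roadmap, never deletes edges, and uses transitions only as endpoints. It is assumed throughout.

### 2.1 Tuned Allocations

An *expansion* adds one sample to one node. The first expansion of a child also draws its transition, and must follow the first expansion of its parent. *Work* is the number of expansions.

**Definition 1 (Tuned Work).** *An allocation $A$ is a finite tree of depth at most $M$ with a number $m_v\ge1$ of samples at each node. Its work is $|A|=\sum_v m_v$. Let $F_A(x,c)$ be the probability that $A$, started at $x$, contains a solution of cost at most $c$. Then $T^*(c)$ is the least $T\ge16$ for which some $A$ with $|A|\le T$ has $F_A\ge1/2$ at the start state. The target $c=\infty$ asks for any solution.*

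Allocations need not be regular: every node may have its own roadmap size and number of children.

### 2.2 Algorithmic Outline: Selection Rules

**Definition 2 (Selection Rule).** *A selection rule repeatedly chooses, possibly at random, the next expansion. It may start new trees with fresh samples. A **blind** rule chooses independently of the problem and the samples. An **adaptive** rule may use the cost from each node $v$ to each of its existing children and to $G$, at every size $m\le m_v$, rounded to the nearest multiple of a resolution $\rho>0$. These rounded costs are called **readings**.*

## 3 Summary of previous results: convergence and restarts

**Convergence.** The AO analyses in [1,4], and later ones [5,6], require persistent sampling of transitions and orbits. They do not compare an order with the best one. Shaw et al. [7] bound the samples needed by an individual motion planning call within TAMP.

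Persistent sampling alone gives a weak guarantee. `ALGO` selects a uniformly random node of a tree with no depth limit. If every orbit has a neighbor, the root is passed over in iterations $2,\dots,n$ with probability at least $\prod_{j=2}^n(1-1/j)=1/n$. So the expected solution time is infinite whenever, with positive probability, a solution requires a second expansion of the root. Li et al. [8] analyze the slow convergence of similar uniformly grown trees.

**Restarts.** Luby, Sinclair and Zuckerman [9] consider a Las Vegas algorithm whose best restart strategy takes expected time $T$. They give a universal strategy with time $O(T\log T)$ and show that this is optimal; see also [10]. The case $M=1$ below is essentially their result. Spreading effort evenly over geometric scales is their idea.

Universal trees [11] embed all trees of a given size and height, paying a logarithm for each additional level. Theorem 1 pays less because it only has to imitate the success probability of a tree, not contain it.

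**Effort allocation.** The closest work in TAMP is Effort Level Search [12], a complete heuristic for balancing branching against computation in infinite trees. Sung et al. [13] allocate effort among finitely many plan skeletons under a deadline and prove that doing so optimally is NP-hard. Levin tree search [14] has guarantees relative to a supplied policy. These works do not determine the overhead relative to the best allocation in a tree of roadmaps.

## 4 New arguments for ordering expansions

**Summary of Arguments:** Lemma 1 reduces the design of a rule to the design of one trial. Theorem 1 gives the blind rule. Propositions 1 and 2 analyze an adaptive trial that keeps a child only if it has just become connected. Theorem 2 applies this trial to feasible and near-optimal planning.

The proofs use the inequality

$$\min\{1,\alpha\lambda\}\le(\alpha+1)(1-e^{-\lambda})\qquad(\alpha,\lambda\ge0),\tag{1}$$

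which follows from $1-e^{-\lambda}\ge\lambda/(1+\lambda)$.

**Lemma 1 (Repeating Trials).** *Let $f$ be nondecreasing on $[16,\infty)$, with $f(st)\le f(t)(1+\log s)^d$ for $s\ge1$. Suppose a trial with parameter $t$ has expected work at most $tf(t)$, and succeeds with probability at least $2\theta$ whenever $t\ge T$, where $\theta\le1/4$ and $T\ge16$. Then independent trials with $t_n=16(1+\theta)^n$ reach a success with expected work $O_d(Tf(T)/\theta)$.*

*Proof.* The trials with $t_n<T$ cost $O(Tf(T)/\theta)$. Number the remaining trials $j=0,1,\dots$. Trial $j$ is reached with probability at most $(1-2\theta)^j$ and has parameter at most $2T(1+\theta)^j$. Their total expected work is at most

$$2Tf(T)\sum_{j\ge0}(1-\theta)^j(2+\theta j)^d=O_d(Tf(T)/\theta).\qquad\square$$

**The blind trial.** Given $t\ge16$, put $R=\log t$. The permitted *weights* at depths $1,\dots,M-1$ are the powers $R^j\le t$, and at depth $M$ they are the powers $2^j<2t$, where $j\ge0$.

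1. The root has weight $t$ and receives $\lfloor t\rfloor$ samples.
2. Any other node of weight $w$ receives $\lfloor Rw\rfloor$ samples, except that it receives $w$ samples at depth $M$.
3. A node of weight $w$ at depth $i<M$ has an independent $\mathrm{Poisson}(w/w')$ number of children of each weight $w'$ permitted at depth $i+1$.

**Theorem 1 (One Blind Order for All Targets).** *For each $M$ there is a blind rule such that, for every problem and every $c$ with $T=T^*(c)<\infty$, the expected work until a solution of cost at most $c$ is found is $O_M(T\Lambda_M(T))$.*

*Proof.* There are $n_1=O(\log t/\log\log t)$ intermediate weights and $n_2=O(\log t)$ final weights. The expected total weight is $tn_1^i$ at depth $i<M$, and $tn_1^{M-1}n_2$ at depth $M$. Hence the expected work of a trial is at most

$$t+Rt\sum_{i=1}^{M-1}n_1^i+tn_1^{M-1}n_2=O_M(t\Lambda_M(t)).$$

Let $S_{i,w}(x,c)$ be the probability that a node of depth $i$, weight $w$ and state $x$ leads to the goal with cost at most $c$. Let $A$ be an allocation rooted at depth $i\ge1$, with $|A|\le t$. Choose its weight $w$ so that $w\le|A|<Rw$ if $i<M$, and $|A|\le w<2|A|$ if $i=M$. The claim is that, for all $x$ and $c$,

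$$F_A(x,c)\le\kappa_i\frac{|A|}{w}S_{i,w}(x,c),\qquad\kappa_i=M-i+2.\tag{2}$$

The trial node has at least as many samples as the root of $A$. This proves (2) for $i=M$.

For $i<M$, give the two nodes the same stream $\omega$ and condition on it. If the root of $A$ reaches the goal directly within cost $c$, so does the trial node. Otherwise put

$$s_{w'}=\int S_{i+1,w'}\big(x',c-C(x,x',\omega,\lfloor Rw\rfloor)\big)\,Q(x,dx'),\qquad \lambda=\sum_{w'}\frac{w}{w'}s_{w'},$$

where an infinite segment cost contributes zero. The number of successful children of the trial node is Poisson with mean $\lambda$.

Let $A_u$ be the child subtrees of $A$, with weights $w_u$. By induction and a union bound, $A$ succeeds with conditional probability at most

$$\min\Big\{1,\ \kappa_{i+1}\sum_u\frac{|A_u|}{w_u}s_{w_u}\Big\}\le\min\Big\{1,\ \kappa_{i+1}\frac{|A|}{w}\lambda\Big\}.$$

By (1) and $|A|\ge w$, this is at most $(\kappa_{i+1}+1)(|A|/w)(1-e^{-\lambda})$. Averaging over $\omega$ proves (2).

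The same computation at the root, with $w=t\ge|A|$, shows that the trial succeeds with probability at least $F_A/(M+2)$. Apply Lemma 1 with $\theta=1/(4M+8)$. $\square$

**Implication:** The rule does not depend on $c$. It is almost surely AO whenever $T^*(c)$ is finite for every $c$ above the optimum, and it reaches each such target in finite expected time.

**The adaptive subroutine.** At each depth, fix a test that declares a segment *connected*, and that remains true as the roadmap grows. Let $\tau(x,x',\omega)$ be the least roadmap size at which a segment is connected, or $\infty$ if there is none. Weights are now powers of two. A node of weight $w$ does the following.

1. It takes $w$ samples, and succeeds if it is connected to the goal.
2. If its depth is below $M$, it draws $\mathrm{Poisson}(w/w')$ candidate children for each weight $w'\le w$. Each candidate costs one expansion.
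3. It keeps a candidate with $w'=w$ if $\tau\le w$. It keeps a candidate with $w'<w$ only if $w/2<\tau\le w$.
4. Kept candidates run the subroutine with weight $w'$. The node succeeds if any of them does.

Step 3 discards some children that are already connected. The next two propositions show that this saves the logarithms and loses little success probability.

**Proposition 1 (Work).** *For each weight $w<2t$, start $\mathrm{Poisson}(t/w)$ nodes at depth one, with states drawn from the root's sampler. Their total expected work is $O(Mt\log t)$.*

*Proof.* Let $\nu_i$ be the law of the state after $i$ steps of $Q$. Let $\mu_{i,w}$ be $w$ times the expected counting measure of the states of nodes with depth $i$ and weight $w$. Then $\mu_{1,w}=t\nu_1$, and

$$\mu_{i+1,w'}(dx')=\sum_{w\ge w'}\int\mu_{i,w}(dx)\,Q(x,dx')\,\Pr(\text{weight }w\text{ keeps }x'\text{ with weight }w').$$

For fixed $x,x',w'$, the events $\{\tau\le w'\}$ and $\{w/2<\tau\le w\}$, $w>w'$, are disjoint. Their probabilities sum to at most one. Induction gives $\mu_{i,w}\le t\nu_i$ for all $i,w$.

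A node of weight $w$ spends at most $3w$ in expectation on its samples and candidates. Sum over the $M$ depths and the $O(\log t)$ weights. $\square$

**Proposition 2 (Success).** *Let $S_{i,w}(x)$ be the success probability of the subroutine. Let $F_A(x)$ be the probability that an allocation $A$ rooted at depth $i\ge1$ contains a connected branch to the goal. Then*

$$F_A(x)\le\kappa_i|A|\sum_{w<2|A|}\frac{S_{i,w}(x)}{w},\qquad\kappa_i=2(M-i+1).$$

*Proof.* Put $W=|A|$, and let the root of $A$ have $m\le W$ samples. Condition on its stream, and use that stream for every weight.

If the root connects directly to the goal, the weight $w\in[W,2W)$ succeeds and contributes $\kappa_iW/w\ge1$. This also settles $i=M$.

Otherwise let $\lambda_w$ be the expected number of successful kept children of a node of weight $w$. Fix $w'<2W$. A candidate with $\tau\le m$ is kept with weight $w'$ by some weight $w\in[w',2W)$. Therefore

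$$\sum_{w'<2W}\frac1{w'}\int\mathbf 1[\tau\le m]\,S_{i+1,w'}(x')\,Q(x,dx')\le\sum_{w<2W}\frac{\lambda_w}{w}.$$

By induction, a union bound over the children of $A$, and (1), the conditional success probability of $A$ is at most

$$\sum_{w<2W}\min\Big\{1,\frac{\kappa_{i+1}W}{w}\lambda_w\Big\}\le(\kappa_{i+1}+2)\,W\sum_{w<2W}\frac{1-e^{-\lambda_w}}{w}.$$

Average over the stream. $\square$

**Theorem 2 (One Logarithm Suffices Short of Optimality).**

*(a) An adaptive rule finds a solution with expected work $O(M^2T\log T)$, where $T=T^*(\infty)$. It only reads whether costs are finite.*

*(b) Given $c>0$, $0<\epsilon\le1$ and a resolution $\rho\le\epsilon c/(2M+2)$, an adaptive rule finds a solution of cost at most $(1+\epsilon)c$ with expected work $O_M(\epsilon^{-(M-1)}T\log T)$, where $T=T^*(c)$.*

*Proof.* Part (b) turns cost bounds into feasibility tests, in the spirit of [15]. Put $s=\epsilon c/(2M+2)$ and $K=\lfloor c/s+(M+1)/2\rfloor$. The *grade* of a segment is $\lfloor\text{reading}/s\rfloor$. A solution of cost at most $c$ has total grade at most $K$. A solution of total grade at most $K$ has cost at most $c+2(M+1)s=(1+\epsilon)c$. For part (a), give every finite cost grade zero and put $K=0$.

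A trial gives the root $\lfloor t\rfloor$ samples. For every vector $(b_1,\dots,b_{M-1})\in\{0,\dots,K\}^{M-1}$, it starts the nodes of Proposition 1. Below a depth-one node whose incoming segment has grade $b_0$, the tests are as follows:

- a segment from depth $i$ to a child is connected if its grade is at most $b_i$;
- a segment from depth $i$ to the goal is connected if its grade is at most $K-b_0-\dots-b_{i-1}$.

Only the goal tests depend on $b_0$, so Proposition 1 applies to each vector. The expected work is $O((K+1)^{M-1}Mt\log t)$.

Let $|A|\le t$, and condition on the root's stream. A direct solution in $A$ is also found by the trial. Any other solution of total grade at most $K$ is connected for some vector. Let $\lambda$ be the expected number of successful depth-one nodes of the trial. Sum Proposition 2 over the vectors and the child subtrees of $A$. This bounds the conditional success probability of $A$ by $\min\{1,2M\lambda\}$.

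By (1), the trial succeeds with probability at least $F_A/(2M+1)$. Apply Lemma 1 with $\theta=1/(8M+4)$. $\square$

## 5 Model for Hidden Shortcuts

The adaptive subroutine is economical because a segment becomes connected only once. Its cost, however, can improve many times. This section builds problems in which a rule cannot cheaply tell which improvement matters.

Fix $M$ and let $T\to\infty$. Constants may depend on $M$. Put

$$L=\lfloor8^{-M}\log_2T\rfloor,\qquad R=L^M,\qquad B_i=2^{8^{M-i}L},$$

and take an integer $1\le J\le L/\log_2R$. A *type* is a vector

$$h=(j_1,\dots,j_M)\in\{1,\dots,J\}^{M-1}\times\{1,\dots,L\}.$$

There are $H=J^{M-1}L\le R$ types. Each type determines

$$W_0=T,\qquad W_i=B_iR^{j_i}\ \ (1\le i<M),\qquad W_M=B_M2^{j_M},\qquad p_i=W_{i+1}/W_i .$$

Since $B_i\le W_i\le B_i^2$ for $i\ge1$, it follows that $p_i\le W_i^{-3/4}$ for $0\le i<M$. Every node other than the root has a *status*, which is either $0$ (*dead*) or a type.

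### 5.1 Gates and Orbits

Put $k=\lceil\log^4T\rceil$, $r=1/k$ and $\zeta=B_M^{-1/4}$. Choose the unit of length so that $\rho=1/\lceil B_M^{1/8}\rceil$.

Orbits are planar polygons made of corridors of width $\zeta$, with total length polylogarithmic in $T$. Samples are uniform. Roadmaps join mutually visible vertices at distance at most $r$, and cost is Euclidean length. Such constant-radius roadmaps are AO [16, Theorem 30].

**Definition 3 (Gate).** *A gate of scale $W$ is a unit stretch of a straight corridor, narrowed about its axis so that each of its $k$ pieces of length $r$ receives a given sample with probability $\pi=(\log k)/(4W)$. It is **open** if the roadmap has a path from one side to the other with all interior vertices in the narrow part.*

All scales will be at least $B_M$. The gates of an orbit then have total probability $o(1)$, so the required widths exist and are below $\zeta$.

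**Proposition 3 (Gates Have Sharp Thresholds).** *A gate of scale $W$ is open after $W$ samples with probability at most $e^{-\sqrt k}$. It is closed after $32W$ samples with probability $O(1/k)$. An open gate has a crossing whose length exceeds its extent along the axis by $O(k\zeta)$.*

*Proof.* A crossing needs a sample in each of the $k$ pieces. Occupancy indicators are negatively associated [17], so this has probability at most $(1-(1-\pi)^W)^k$. Since $(1-\pi)^W\ge k^{-1/2}$, the first claim follows.

Extend the narrow strip by $r/4$ at both ends and cut it into $4k+2$ equal pieces. The gate is open if all are occupied. After $32W$ samples, this fails with probability at most $(4k+2)e^{-8W\pi}=O(1/k)$.

Take a crossing with the fewest edges, and let $\Delta_n$ be the axial increments between its interior vertices. Then $|\Delta_n|\le r$. By minimality, every sum of two or three consecutive increments has absolute value above $r-\zeta$. If two successive pair sums had opposite signs, the corresponding triple sum would be $O(\zeta)$, which is impossible. So all pair sums point forward. There are thus $O(k)$ increments, each greater than $-\zeta$. The first and last edges also point forward, and the length bound follows. $\square$

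**Root orbit:** This is a square of side $\zeta$, with transitions on one side.

**Orbits at depths $1\le i<M$:** Put $\delta_i=2J^i$ and $D_i=(J+1)(\delta_i+6)$. A horizontal corridor runs from the entry at $0$ to $5(J+1)$. For each $s=0,\dots,J$ it has:

- *gate $s$*, of scale $B_iR^s$, on $[5s+2,5s+3]$;
- if $s\ge1$, a rectangular bypass above it, from $5s+1$ to $5s+4$, that adds length $\delta_i$;
- a downward branch at $5s+5$, of length $D_i-5(s+1)-s\delta_i$.

Transitions at the end of branch $\sigma$ have *class* $\sigma$. Their *nominal cost* is $\infty$ while gate $0$ is closed, and otherwise

$$D_i-\delta_i\,\#\{1\le s\le\sigma:\text{gate }s\text{ is open}\}.\tag{3}$$

So all classes start at the same cost, and class $\sigma$ benefits only from gates up to $\sigma$.

**Orbits at depth $M$:** A dead orbit contains no goal. An orbit of type $h$ is a straight corridor of length $5+\sum_{i<M}\delta_ij_i$. It has a gate of scale $W_M$ on $[2,3]$ and the goal at its far end. Its nominal cost is its length if the gate is open, and $\infty$ otherwise.

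Segments at the root have nominal cost zero. Draw in advance a stream for every possible node and status.

**Proposition 4 (Regular Streams).** *With probability $1-o(1)$, the following hold for every status and every node that can be created within $T^2$ expansions. No gate is open while the number of samples is at most its scale. Every segment cost is within $o(\rho)$ of its nominal value, so the reading equals that value.*

*Proof.* There are $T^{O(1)}$ nodes, statuses and gates. Proposition 3 and a union bound give the first claim.

Cover the wide parts by $\operatorname{polylog}(T)/\zeta$ inscribed squares of side $\zeta$, including squares at junctions and ends. Each has sampling probability at least $\zeta/\operatorname{polylog}(T)$. With probability $1-o(1)$, all these squares, in all streams, are occupied by the first $B_M$ samples. By the first claim, this happens before the first gate of any orbit opens.

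Once that gate opens, a roadmap path can follow the shortest available corridor route. It takes steps of about $r/2$, visits each junction square, and crosses open gates as in Proposition 3. Its excess length is $\zeta\operatorname{polylog}(T)=o(\rho)$. Conversely, no path crosses a closed gate, and cutting a corner saves only $O(\zeta)$. Finite nominal costs are integers, hence multiples of $\rho$. $\square$

Streams with these properties are called *regular*.

### 5.2 Planted and Decoy Transitions

Put $q=1/(2H)$. A dead node at depth $1\le i<M$ draws each child from this distribution:

| Kind of child | Status | Class | Probability |
|---|---|---|---|
| dead | $0$ | $J$ | $1/2$ |
| decoy, one for each type $g$ | $g$ | $j_i(g)-1$ | $q$ |

A node of type $h$ uses the same distribution with one change. Probability $p_i(h)$ is moved from the decoy of type $h$ to a *planted* child, which has status $h$ and class $j_i(h)$.

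In problem $P_h$, a child of the root is planted with status $h$ with probability $p_0(h)$, and is otherwise dead. In the auxiliary problem $P_0$, all children of the root are dead.

These are piecewise-linear TAMP problems with uniform transition sampling. Take $M+1$ point robots that move one after another, each in its own polygon. The transition set of a robot consists of disjoint boundary intervals with lengths proportional to the probabilities above. The interval in which it stops determines the status of the next orbit.

Put $D=5+\sum_{i=1}^{M-1}D_i$ and $c=D+\tfrac12$. Then $c=O(J^M)$.

**Proposition 5 (Cost Gap).** *In every $P_h$, $T^*(c)=O(T)$. In $P_0$, every solution has nominal cost at least $D+2J$.*

*Proof.* Let $\kappa=\lceil\log(8M)\rceil$. Give each node at depth $i<M$ exactly $\lceil\kappa/p_i\rceil$ children. Give the root one sample and each node at depth $i\ge1$ exactly $32W_i$ samples. There are $O(T/W_i)$ nodes at depth $i$, so the work is $O(T)$.

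Following the first planted child at each depth reaches depth $M$ with probability at least $1-Me^{-\kappa}\ge7/8$. By Proposition 3, all gates of scale at most $W_i$ at depth $i$ of this branch are open, except with total probability $O(J/k)=o(1)$. The nominal cost is then $D$. Proposition 4 gives the first claim.

In $P_0$, a solution starts at a dead child and ends at a node of some type $g$. It therefore uses a decoy transition. Suppose the last one leaves depth $i$. All later transitions are planted, so this decoy has type $g$. If $\sigma_s$ is the class used at depth $s$, then (3) bounds the excess over $D$ from below by

$$\sum_{s<M}\delta_s\big(j_s(g)-\sigma_s\big)\ \ge\ \delta_i-(J-1)\sum_{s=1}^{i-1}\delta_s=2J.\qquad\square$$

### 5.3 Limits on Selection Rules

Run a rule for $N\le T^2$ expansions. Readings at the root are all zero, so several trees can be merged into one. Let $n_v$ be the final work in the subtree of $v$.

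A node at depth $1\le i<M$ is *critical for $h$* if $W_i<n_v\le RW_i$. Define

$$\Phi_v(h)=\begin{cases}0,&n_v\le W_i,\\[1mm] R^{-1}+2p_i\sum_u\Phi_u(h),&v\text{ critical for }h,\\[1mm] 1,&n_v>RW_i,\end{cases}$$

where $u$ ranges over the children of $v$. At depth $M$, put $\Phi_v(h)=\mathbf 1[n_v>W_M]$. At the root, put $\Phi(h)=p_0\sum_u\Phi_u(h)$.

This quantity measures how well the allocation serves type $h$. No small allocation serves many types.

**Lemma 2 (Counting).** *For every run, the average of $\Phi(h)$ over all types is at most $3^MN/(TH)$.*

*Proof.* At depth $i$, the product $W_i\Phi_v(h)$ depends only on $(j_i,\dots,j_M)$, which has $H_i=J^{M-i}L$ possible values. The claim is that

$$\operatorname{avg}_h W_i\Phi_v(h)\le3^{M-i+1}n_v/H_i.$$

At depth $M$, a geometric sum gives the bound $2n_v/L$. For $i<M$,

$$W_i\Phi_v(h)\le \frac{n_v}{R}+2\cdot\mathbf 1[v\text{ critical for }h]\sum_uW_{i+1}\Phi_u(h).$$

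At most one value of $j_i$ makes $v$ critical, and the last sum does not depend on $j_i$. Since $R\ge H_i$, induction bounds the average by $(1+2\cdot3^{M-i})n_v/H_i$. This proves the claim. Finally, $T\Phi(h)=\sum_uW_1\Phi_u(h)$ and $H_1=H$. $\square$

**Lemma 3 (Indistinguishability).** *Let $E$ be the event that an adaptive rule finds a solution whose readings sum to less than $D+2J$. Uniformly in $h$ and in the rule,*

$$\Pr\nolimits_{P_h}(E)\le\mathbb E_{P_0}\Phi(h)+o(1).$$

*Proof.* The method is to bound a likelihood ratio on typical records, as in Patarin's technique [18].

Condition on the rule's random choices and on regular streams. The run now depends only on the *labels* of the nodes, meaning their kinds, statuses and classes. Record all readings. At the end, also record, for every node critical for $h$, which of its children are decoys and what their types are.

Because the rule is now deterministic, a given record occurs exactly when each label lies in a set determined by that record. Let $\mathcal L_v(z)$ be the probability, given that $v$ has status $z$, that all labels below $v$ satisfy these constraints. At depth $M$, let it indicate whether status $z$ agrees with the goal readings. For a record produced by $P_0$ and a node that is dead in that run, put $Z_v=\mathcal L_v(h)/\mathcal L_v(0)$. The denominator is positive.

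*Typical labels.* Consider a dead node at depth $1\le i<M$ and its first $n\le RW_i$ children. Let $n_+$ be the number of dead children and $n_-$ the number of decoys of type $h$. By Hoeffding's inequality,

$$|n_+-n/2|\le W_i^{0.6},\qquad|n_--qn|\le W_i^{0.6},\tag{4}$$

except with probability $4\exp(-2W_i^{0.2}/R)$. By a union bound, (4) holds with probability $1-o(1)$ for all dead nodes and all such $n$. Assume that it does.

*Claim: $Z_v\ge1-\Phi_v(h)$ at every dead node.* The proof is by induction from the leaves. At depth $M$ with $n_v\le W_M$, the gate of type $h$ is closed, so $Z_v=1$. Whenever $\Phi_v(h)=1$, there is nothing to prove. Two cases remain.

Suppose $i<M$ and $n_v\le W_i$. All gates numbered $j_i$ or higher are closed, so classes $j_i-1$ and $j_i$ give identical readings. The kinds of the children are not recorded. Moving probability from the decoy of type $h$ to the planted child therefore changes nothing, and $Z_v=1$.

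Suppose $v$ is critical, and write $p=p_i$ and $W=W_i$. All gates above $j_i$ are closed, so classes $j_i$ and $J$ give identical readings. The children contribute the following factors to $Z_v$:

- a decoy of type $h$ contributes $1-p/q$;
- any other decoy contributes $1$;
- a child $u$ recorded as not being a decoy contributes $\big(\tfrac12\mathcal L_u(0)+p\mathcal L_u(h)\big)\big/\big(\tfrac12\mathcal L_u(0)\big)=1+2pZ_u$.

Children of the last kind are dead in the actual run. Hence

$$Z_v=\Gamma\prod_{u\text{ dead}}\frac{1+2pZ_u}{1+2p},\qquad\Gamma=(1-p/q)^{n_-}(1+2p)^{n_+}.$$

The node has $n\le RW$ children. Using (4) and $p\le W^{-3/4}$,

$$\log\Gamma\ge-\frac pq(n_--qn)+2p\Big(n_+-\frac n2\Big)-O\Big(\frac{np^2}{q^2}\Big)\ge-O\big(HW^{-0.15}+RH^2W^{-0.5}\big).$$

This is at least $-1/R$ for large $T$, because $W=T^{\Omega(1)}$ while $R$ and $H$ are polylogarithmic. Each factor in the product is at least $1-2p(1-Z_u)^+$. Thus

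$$Z_v\ge1-R^{-1}-2p\sum_{u\text{ dead}}(1-Z_u)^+\ge1-\Phi_v(h),$$

which proves the claim.

*The root.* The likelihood ratio of the whole record under $P_h$ and $P_0$ is

$$Z=\prod_u(1-p_0+p_0Z_u)\ge1-\Phi(h).$$

The record determines $E$, and $E$ never occurs under $P_0$, by Proposition 5. Therefore

$$\Pr\nolimits_{P_h}(E)\le1-\mathbb E_{P_0}Z\le\mathbb E_{P_0}(1-Z)^+\le\mathbb E_{P_0}\Phi(h)+o(1).$$

Removing the conditioning adds $o(1)$, by Proposition 4. $\square$

**Theorem 3 (The Overheads Are Necessary).** *Fix $M\ge1$ and $\rho>0$. There are $\beta,\gamma>0$, depending only on $M$, such that the following holds for all large $T$. For each task below there is a finite family of polygonal problems, with constant-radius roadmaps and a common target $c\ge\rho T^\gamma$, in which $T^*(c)\le T$. Every rule of the stated kind fails the task on some member with probability at least $1/2$.*

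*(a) Adaptive rules, for any given $0\le\epsilon\le1$: find a solution of cost at most $(1+\epsilon)c$ within $\beta\min\{\epsilon^{-1},\ell^{M-1}\}\,T\log T$ expansions. Here $0^{-1}=\infty$.*

*(b) Adaptive rules: find any solution within $\beta T\log T$ expansions.*

*(c) Blind rules: find any solution within $\beta T\Lambda_M(T)$ expansions.*

*Proof.* Take $N=\lfloor TH/(4\cdot3^M)\rfloor$. The law of a run under $P_0$ does not depend on $h$. Lemmas 2 and 3 therefore give a type $h$ with $\Pr_{P_h}(E)\le1/4+o(1)$.

For (b), use the construction with $M=1$, whose depth-one orbits have no further transitions. Then $H=L$, and with regular streams every solution has nominal cost $D$. So $E$ is the event of finding any solution. This also proves (a) when $M=1$, or when $\epsilon$ exceeds a positive constant depending on $M$.

For the rest of (a), write $c\le C_MJ^M$ and suppose $\epsilon\le1/C_M$. Choose the largest $J\le L/\log_2R$ with $\epsilon C_MJ^{M-1}\le1$. Then $\epsilon c\le J$, so $(1+\epsilon)c\le D+2J-\tfrac12$. With regular streams, finding the required solution implies $E$. Moreover,

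$$H=J^{M-1}L=\Omega\big(\min\{\epsilon^{-1},\ell^{M-1}\}\log T\big).$$

For (c), take $J=\lfloor L/\log_2R\rfloor$, remove the bypasses, and make all decoys dead. The allocation of Proposition 5 still succeeds. Only planted branches can now reach the goal, and leaving a node at depth $i$ along such a branch requires its gate of scale $W_i$ to be open.

Condition on regular streams and on the blind rule's allocation. A planted node with $n_v\le W_i$ cannot succeed. By induction and a union bound over its children, any planted node succeeds with probability at most $\Phi_v(h)$. The total success probability is thus at most $\Phi(h)+o(1)$. Apply Lemma 2, with $H=\Omega(\Lambda_M(T))$.

In all cases $c/\rho\ge B_M^{1/8}=T^{\Omega(1)}$. Dividing the construction's parameter $T$ by a constant turns $T^*(c)=O(T)$ into $T^*(c)\le T$. $\square$

**Note:** The rule may know $T$, $c$ and the whole family. Since $c\ge\rho T^\gamma$, it reads costs to $\Omega(\log T)$ binary digits relative to the target. Yet a relative gap of only $1/\operatorname{polylog}(T)$ already forces the full overhead $\Lambda_M(T)$.

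## 6 Discussion

For a forward search tree with separate roadmaps and a fixed horizon, the worst-case price of not tuning is $\Theta(\Lambda_M(T))$, and a blind order attains it. Observing the roadmaps reduces the price to one logarithm when a first solution, or a fixed relative tolerance to a given target, is enough. It cannot reduce the order of the price when the target must be met exactly.

The results have the following limits.

- The benchmark is the best fixed allocation. An adaptive rule tuned to the problem can be faster.
- Work counts samples, not collision checks or neighbor queries.
- The lower bounds use a constant connection radius, and do not cover planners that inspect coordinates, bias their samplers, or share roadmaps between nodes. Such planners, including those with geometric heuristics, may avoid the overhead.

Two questions remain open. For $M\ge3$, the bounds differ when $\epsilon\to0$ more slowly than $\ell^{-(M-1)}$. The optimal overhead when $M$ grows with $T$ is also not determined here.
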